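# Counting Triangles in Online Social Networks via Random Walk: Tight Bounds on the Number of API Calls

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the number $T$ of triangles in a connected network that can only be crawled, one neighbor list per API call, and whose number of edges $m$ is unknown. Suppose that we are given an upper bound $\tau$ on the relaxation time of the random walk and a sufficient burn-in length. We show that, after burn-in,
$$O\Big(\min\Big\{\frac{\tau m^{3/2}}{\epsilon T},\ \frac{\sqrt{\tau m}}{\epsilon}+\frac{\tau m}{(\epsilon^2T)^{2/3}}\Big\}\Big)$$
calls give relative error $\epsilon$ with constant probability. Earlier guarantees for this problem grow at least as $\epsilon^{-2}$. We also prove a worst-case lower bound for all crawling algorithms. Once burn-in and the option of reading the whole graph are included, the bounds agree up to a constant factor, provided that $m,T,\tau,1/\epsilon$ and $m^{3/2}/T$ exceed an absolute constant.

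**Keywords:** Graph sampling · Random walk · Triangle counting · Query complexity

## 1 Introduction

The number of triangles is a basic measure of how clustered a network is. In an online social network (OSN), an outside analyst usually cannot compute it by enumeration. The analyst starts from one user and requests neighbor lists through an API, without knowing the size of the network.

Wu, Long, Fu and Chen [1] proposed to estimate the edge count $m$ and the triangle density from a random walk and to multiply the two. Their main theorem gives sample sizes for relative error $\epsilon$ and failure probability $\delta$. For a walk on the graph itself, it asks for order $m\sum_{uvw}(d_u+d_v+d_w)/(\delta\epsilon^2T^2)$ states, where the sum runs over the $T$ triangles and $d$ denotes degree. It also needs samples for the edge count, and its proof treats the samples as independent.

The best guarantee we know for a real walk is that of Bera and Seshadhri [2]:
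$$O\Big(\frac{\log(1/\delta)\log|V|}{\epsilon^2}\Big(\frac{m\,\ell\,t_{\max}}{T}+\frac{m\alpha}{T}+\ell\sqrt m\Big)\Big).\tag{1}$$
Here $\ell$ is the mixing time, $\alpha$ is the degeneracy, and $t_{\max}$ is the largest number of triangles that their rule assigns to one edge.

In this paper we determine the worst-case cost of the problem. Let $\tau$ bound the relaxation time. Let $\kappa$ bound the *triangle load*, which is defined in Section 3.1 and is at most $\min\{t_{\max},\alpha\}$. The choice $\kappa=\infty$ is allowed. Put
$$Q=\min\Big\{\frac{\sqrt{\tau m}}{\epsilon}+\frac{\tau m\kappa}{\epsilon^2T},\quad \frac{\sqrt{\tau m}}{\epsilon}+\frac{\tau m}{(\epsilon^2T)^{2/3}},\quad \frac{\tau m^{3/2}}{\epsilon T}\Big\}.\tag{2}$$

We make two contributions.

- Given $\tau$, $\kappa$ and a burn-in procedure of cost $t_0$, our algorithm finds an $(\epsilon,\delta)$-approximation on any connected graph with $O(\min\{m,(t_0+Q)\log(2/\delta)\})$ calls. It stops by itself and is told neither $m$ nor $T$ (Theorem 2).
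- For constant failure probability, the worst-case complexity is $\Theta(\min\{m,\tau\log(2+m/\tau)+Q\})$. This holds when $m,T,\tau,\kappa,1/\epsilon$ exceed an absolute constant and $T$ is at most a small constant times $m\min\{\kappa,\sqrt m\}$, a quantity that $T$ never exceeds (Theorem 3).

With $\tau,t_0=O(\ell)$ and $\kappa=t_{\max}$, the first entry of (2) already improves on (1). The main advances are the other two entries and the lower bound. The second entry reduces $\epsilon^{-2}$ to $\epsilon^{-4/3}$. The third reduces it to $\epsilon^{-1}$ and also removes the $\sqrt m$ cost of counting edges. For example, if $T=\Theta(m^{3/2})$ and $\tau=O(1)$, then $O(1/\epsilon)$ calls suffice after burn-in, whereas (1) is at least $\sqrt m/\epsilon^2$.

Section 2 reviews earlier work. Section 3 describes the model and the sampling, Section 4 the estimators, and Section 5 the full algorithm. Section 6 states the lower bound and Section 7 concludes. The longer proofs are in the appendix.

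## 2 Related Work

**Counting by crawling.** Random walk estimators exist for clustering coefficients and network size [16] and for graphlet counts [1,17]. The algorithm behind (1) uses random neighbor, degree and adjacency queries. These are weaker than API calls, so (1) is valid in our model, which is that of [1]. We make no claim about the weaker model.

**Counting from independent samples.** With uniform edge samples and full neighbor lists, Tětek and Thorup [3] obtain $\tilde O(m/(\epsilon^2T^{2/3}))$ queries and a lower bound of $\Omega(m/T^{2/3})$. They also treat uniform vertex samples, which a crawler does not have. Klusowski and Wu [4] sample each vertex independently with a known probability and find the minimax error in terms of the maximum degree. They cancel covariances by giving fully sampled triangles a negative weight. Our combination "pairs minus twice the triples" is theirs. We apply it to the high-degree vertices of dependent, degree-biased samples, and we show that it also cancels most of the error caused by an unknown sampling rate. Our triangle weights are a smooth form of the lightest-edge rule of [9], and we analyze them with the charging argument of [10].

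**Estimating the size.** Ben-Hamou, Oliveira and Peres [5] estimate $m$ within a constant factor in $O(\tau^{3/4}\sqrt{m/d_{\min}})$ walk steps. Counting visits to a set of known volume [6,7] and counting edges between sampled vertices [8] are known devices, and we use both. Our stopping rule is a geometric search as in [11].

**Lower bounds.** We build on three earlier ideas: inflating the nodes of a random expander [5], hiding structure behind a bottleneck [12,13], and the $\sqrt N/\epsilon$ barrier for estimating the size $N$ of a set [14].

## 3 Problem, Background, and Sampling Algorithm

Let $G=(V,E)$ be a connected simple graph with $m$ edges and $T\ge1$ triangles. An algorithm receives one seed vertex. It may call the API on any vertex whose name it has seen, and it then obtains all neighbors of that vertex. Only calls are counted. An $(\epsilon,\delta)$-approximation, for $\epsilon,\delta\in(0,1)$, is a value $\widehat T$ with $\Pr[|\widehat T-T|\le\epsilon T]\ge1-\delta$. All implied constants are absolute.

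### 3.1 Triangle Load

Let $t_e$ be the number of triangles containing the edge $e$. For a triangle $\Delta$ put
$$H(\Delta)=\Big(\sum_{e\in\Delta}1/t_e\Big)^{-1}\le\min_{e\in\Delta}t_e .$$
The *load* $\kappa(G)$ is the least integer such that every triangle can be assigned to one of its edges with no edge receiving more than $\kappa(G)$ triangles. Clearly $T/m\le\kappa(G)\le t_{\max}$. Assigning each triangle to its first two vertices in a degeneracy order shows that $\kappa(G)\le\alpha$.

**Lemma 1.** *We have $\kappa(G)\le(6T)^{1/3}\le\sqrt{2m}$ and $\sum_\Delta H(\Delta)\le3\kappa(G)T$.*

*Proof.* A subgraph with $m'$ edges, $T'$ triangles and adjacency matrix $A$ satisfies $6T'=\operatorname{tr}A^3\le(\operatorname{tr}A^2)^{3/2}=(2m')^{3/2}$. So one of its edges lies in at most $3T'/m'\le(6T)^{1/3}$ of its triangles. Starting from $G$, repeatedly give such an edge its remaining triangles and delete it. This proves the first claim. For an optimal assignment $\phi$, we get $\sum_\Delta H(\Delta)\le\sum_\Delta t_{\phi(\Delta)}\le\kappa(G)\sum_et_e=3\kappa(G)T$. □

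### 3.2 Relaxation Time and Burn-in

The lazy walk stays in place with probability $1/2$ and otherwise moves to a uniform neighbor. Its stationary distribution is $\pi(v)=d_v/2m$, and its eigenvalues are $1>\lambda_2\ge\dots\ge0$. We are given $\tau\ge1/(1-\lambda_2)$.

A *burn-in procedure of cost $t_0$* makes at most $t_0$ calls and returns a vertex whose law is within total variation distance $10^{-3}$ of $\pi$. A bound $\ell$ on the mixing time gives $t_0=O(\ell)$.

Alternatively, any bound $\bar m\ge m$ gives $t_0=O(\tau\log(2+\bar m/\tau))$. Crawl $\lceil\tau\rceil$ vertices (or all of $V$ if it is smaller), pick one of them in proportion to its degree, and walk from there. The initial $L^2(\pi)$ distance to stationarity is at most $\sqrt{2m/\tau}$, and each step multiplies it by at most $1-1/\tau$.

### 3.3 Sampling Algorithm

A *sample of length $k$* costs $O(k)$ calls and has three parts.

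1. We take three independent lazy walks of $k$ states, each started from $\pi$. If walk $i$ visits $v$ exactly $n_i(v)$ times, put $x_i(v)=2n_i(v)/(kd_v)$. Then $E[x_i(v)]=1/m$.
2. At the $j$-th state of walk 1, we choose a uniform incident edge $e_j$. If $t_{e_j}=0$, put $Z_j=0$. Otherwise choose a uniform triangle $\Delta_j$ on $e_j$ and put $Z_j=H(\Delta_j)$. This takes two extra calls.
3. We call the first $k$ vertices of a breadth-first search from the seed, or all of $V$ if $|V|<k$. They form the set $S$.

Section 5 replaces the exact stationary starts by burn-in.

## 4 Estimators of $m$ and $T$

For edge weights $c$ and $i\ne j$, define
$$\hat\rho=\frac1k\sum_{l=1}^kZ_l,\qquad \hat\nu=\frac{\sum_{v\in S}d_vx_1(v)}{\sum_{v\in S}d_v},\qquad \hat\omega_{ij}(c)=\frac12\sum_{(u,v):\,uv\in E}c_{uv}\,x_i(u)x_j(v).$$
The last sum is over ordered pairs. Our weights $c_{uv}$ depend only on the neighbor lists of $u$ and $v$, so it needs no further calls. The three means are $T/m$, $1/m$ and $\sum_ec_e/m^2$.

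### 4.1 Estimators of $m$

The first estimator is $\widehat m_S=1/\hat\nu$. The second has parameters $\theta,\lambda>0$:
$$\widehat m_{\theta,\lambda}=\frac{\frac1k\sum_j\big(\min\{t_{e_j},\theta\}+3\lambda Z_j\big)}{\hat\omega_{12}\big(\min\{t,\theta\}+\lambda t\big)}.\tag{3}$$
Either one is set to $0$ if its denominator vanishes.

### 4.2 Estimator of $T$

Call $v$ *heavy* if $d_v>\theta$ and *light* otherwise. Let $t^{\rm hv}_e=t_e$ if both ends of $e$ are heavy, and $t^{\rm hv}_e=0$ otherwise. Define
$$\hat a=\frac1k\sum_jZ_j\,\mathbf 1[\Delta_j\text{ has at most one heavy vertex}],$$
$$\hat p=\frac13\sum_{i<j}\hat\omega_{ij}(t^{\rm hv}),\qquad \hat r=\frac16\sum_{(u,v,w)}x_1(u)x_2(v)x_3(w),$$
where the last sum is over ordered triples that form a triangle of heavy vertices. Given an estimate $M$ of $m$, we estimate $T$ by
$$F_\theta(M)=M\hat a+M^2\hat p-2M^3\hat r.\tag{4}$$

A triangle with three heavy vertices contributes $3s^2-2s^3$ to the mean of $F_\theta(sm)$. This polynomial has value 1 and derivative 0 at $s=1$, so such triangles need $m$ only to relative error $\sqrt\epsilon$. The other triangles need a better value of $m$. However, the more of them there are, the more accurate the weights $\min\{t,\theta\}$ make (3).

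### 4.3 Accuracy Analysis

**Theorem 1.** *There is an absolute constant $c_0>0$ with the following property. Let $\eta=c_0\epsilon$ and $\kappa\ge\kappa(G)$, and let $\tilde m,\tilde T$ be fixed numbers within a factor 2 of $m,T$. In each row below, a sample of length $k$ (rounded up) gives $\Pr[|\widehat T-T|\le\epsilon T]\ge0.99$.*

| Setting | $\theta$ | $k$ | $\widehat T$ |
|---|---|---|---|
| A (for finite $\kappa$) | none | $\sqrt{\tau\tilde m}/\eta+\tau\tilde m\kappa/(\eta^2\tilde T)$ | $\widehat m_S\,\hat\rho$ |
| B | $(\eta^2\tilde T)^{1/3}$ | $\sqrt{\tau\tilde m}/\eta+8\tau\tilde m/\theta^2$ | $F_\theta(\widehat m_S)$ |
| C | $(\eta\tilde T/\sqrt{\tilde m})^{1/2}$ | $8\tau\tilde m/\theta^2$ | $F_\theta(\widehat m_{\theta,\sqrt\eta})$ |

*Proof.* See Appendix A. □

Up to constant factors, the three values of $k$ are the three entries of (2).

## 5 Implementation Details and Cost Analysis

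A pilot phase supplies $\tilde m$ and $\tilde T$. Put $\rho=T/m$, $\nu=1/m$ and $\omega=T/m^2$, and let
$$q_1=\sqrt{\tau/\nu}+\tau\min\{\kappa/\rho,\ (\nu\rho^2)^{-1/3}\},\qquad q_2=\tau(\rho\omega)^{-1/2}.$$
Then $\min\{q_1,q_2\}$ is the value of $Q$ at $\epsilon=1$.

For $k=1,2,4,\dots$ the pilot extends the same walks to length $k$. It computes $\hat q_1,\hat q_2$ by substituting $\hat\rho$, $\hat\nu$ and $\hat\omega=\hat\omega_{12}(t)/3$ in these formulas, with $1/0=\infty$. It stops once $k\ge C_1\hat q_j$ for some $j$, where $C_1$ is a large constant. It returns $\tilde m=1/\hat\nu$ if $j=1$ and $\tilde m=\hat\rho/\hat\omega$ if $j=2$, together with $\tilde T=\tilde m\hat\rho$. We then draw a fresh sample and use the cheapest setting of Theorem 1.

**Theorem 2.** *There is an algorithm that is given $\epsilon,\delta,\tau$, a bound $\kappa\in[\kappa(G),\infty]$ and a burn-in procedure of cost $t_0$, and has the following guarantee. With probability at least $1-\delta$, it stops after*
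$$O\big(\min\{m,\ (t_0+Q)\log(2/\delta)\}\big)$$
*calls and returns $\widehat T$ with $|\widehat T-T|\le\epsilon T$.*

*Proof.* See Appendix B. □

## 6 Lower Bound

Let $\mathcal G=\mathcal G(m,T,\tau,\kappa)$ be the class of connected graphs with at most $m$ edges, between $T$ and $5T$ triangles, relaxation time at most $\tau$ and load at most $\kappa$. Let $q^*$ be the least number of calls with which some algorithm finds an $(\epsilon,1/3)$-approximation for every graph in $\mathcal G$ and every seed. The algorithm may know all five parameters, and it need not use random walks.

**Theorem 3.** *There is an absolute constant $c>0$ such that, for all integers $m,T,\tau,\kappa\ge1/c$ with $T\le c\,m\min\{\kappa,\sqrt m\}$ and all $0<\epsilon\le c$,*
$$q^*=\Theta\big(\min\{m,\ \tau\log(2+m/\tau)+Q\}\big).$$

*Proof.* See Appendix C. □

By Lemma 1, any $\kappa\ge\sqrt{2m}$ leaves the load unrestricted. The first entry of (2) can then be dropped, which gives the bound in the abstract.

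## 7 Conclusion

We have determined, up to a constant factor in the range of Theorem 3, how many API calls are needed to count the triangles of a crawled network. The optimal algorithm need not estimate the edge count to the target accuracy. Our results concern the number of calls only. We have not optimized the constants or the local computation, and we have run no experiments.

## References

1. Wu, Y., Long, C., Fu, A.W.-C., Chen, Z.: Counting edges and triangles in online social networks via random walk. In APWeb-WAIM (2017)
2. Bera, S.K., Seshadhri, C.: How to count triangles, without seeing the whole graph. In KDD (2020)
3. Tětek, J., Thorup, M.: Edge sampling and graph parameter estimation via vertex neighborhood accesses. In STOC (2022)
4. Klusowski, J.M., Wu, Y.: Counting motifs with graph sampling. In COLT (2018)
5. Ben-Hamou, A., Oliveira, R.I., Peres, Y.: Estimating graph parameters with random walks. arXiv:1709.00869
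6. Avrachenkov, K., Ribeiro, B., Sreedharan, J.K.: Bayesian inference of online social network statistics via lightweight random walk crawls. arXiv:1510.05407
7. Fan, C., Shin, W.: The matching number characterizes the query complexity of edge counting and degree moment estimation. arXiv:2610.14604
8. Kurant, M., Butts, C.T., Markopoulou, A.: Graph size estimation. arXiv:1210.0460
9. Kallaugher, J., McGregor, A., Price, E., Vorotnikova, S.: The complexity of counting cycles in the adjacency list streaming model. In PODS (2019)
10. Chiba, N., Nishizeki, T.: Arboricity and subgraph listing algorithms. SIAM J. Comput. 14, pp. 210–223 (1985)
11. Eden, T., Levi, A., Ron, D., Seshadhri, C.: Approximately counting triangles in sublinear time. In FOCS (2015)
12. Kanade, V., Mallmann-Trenn, F., Verdugo, V.: How large is your graph? arXiv:1702.03959
13. Chierichetti, F., Haddadan, S.: On the complexity of sampling vertices uniformly from a graph. In ICALP (2018)
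14. Beretta, L., Tětek, J.: Better sum estimation via weighted sampling. ACM Trans. Algorithms (2024)
15. Friedman, J.: A proof of Alon's second eigenvalue conjecture and related problems. Mem. Amer. Math. Soc. 195, no. 910 (2008)
16. Hardiman, S.J., Katzir, L.: Estimating clustering coefficients and size of social networks via random walk. In WWW (2013)
17. Chen, X., Lui, J.C.S.: Mining graphlet counts in online social networks. ACM Trans. Knowl. Discov. Data (2018)

# Appendix

## A Proof of Theorem 1

Put $h=4\tau m/k$ and $z_i(v)=mx_i(v)-1$. The vectors $z_1,z_2,z_3$ are independent and have mean zero. Hence multilinear forms in different subsets of them are uncorrelated.

**Lemma 2.** *(a) Suppose $Y_j$ is produced from the $j$-th state of a walk by a fixed rule with fresh randomness. Then $\operatorname{Var}[\frac1k\sum_jY_j]\le\frac{2\tau}kE[Y_1^2]$.*

*(b) For distinct walks $i_1,\dots,i_s$ and any $g:V^s\to\mathbb R$,*
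$$E\Big[\Big(\sum g(v_1,\dots,v_s)\,z_{i_1}(v_1)\cdots z_{i_s}(v_s)\Big)^2\Big]\le h^s\sum\frac{g(v_1,\dots,v_s)^2}{d_{v_1}\cdots d_{v_s}}.$$

*Proof.* (a) Let $f(v)$ be the mean of $Y_j$ given that the state is $v$. For $i\ne j$, the spectral theorem gives $\operatorname{Cov}[Y_i,Y_j]\le\lambda_2^{|i-j|}\operatorname{Var}_\pi[f]\le\lambda_2^{|i-j|}E[Y_1^2]$. Sum over $i,j$ and use $(1+\lambda_2)/(1-\lambda_2)\le2\tau$.

(b) For $s=1$, apply (a) to the function $g/\pi$, whose second moment is $2m\sum_vg(v)^2/d_v$. For larger $s$, condition on all walks but one, apply the case $s=1$, and use induction. □

**Lemma 3.** *(a) For any set $\mathcal T$ of triangles, $\frac mk\sum_jZ_j\mathbf 1[\Delta_j\in\mathcal T]$ has mean $|\mathcal T|$ and variance at most $\frac h2\sum_{\Delta\in\mathcal T}H(\Delta)$.*

*(b) The variable $m\hat\nu$ has mean 1 and variance at most $h/k$.*

*(c) If $0\le c\le t$, then $m^2\hat\omega_{ij}(c)$ has mean $\sum_ec_e$ and variance $O(h\sqrt m\,T+h^2m)$. If also $c\le\theta$, the variance is $O(hm\theta^2+h^2m)$.*

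*Proof.* (a) The edge $e_j$ is uniform, so $\Pr[\Delta_j=\Delta]=\sum_{e\in\Delta}1/(mt_e)=1/(mH(\Delta))$. Apply Lemma 2(a).

(b) Lemma 2(b) bounds the variance by $h/\sum_{v\in S}d_v$. This is at most $h/k$ unless $S=V$, in which case the variance is zero.

(c) Put $c(u)=\sum_{v:uv\in E}c_{uv}$. Expand $mx=1+z$. By Lemma 2(b), the variance is at most
$$\frac h2\sum_u\frac{c(u)^2}{d_u}+\frac{h^2}2\sum_{uv\in E}\frac{c_{uv}^2}{d_ud_v}.$$
The second sum is at most $m$, because $t_{uv}\le\min\{d_u,d_v\}$. The number of triangles at $u$ is at most $\min\{d_u^2/2,m\}\le d_u\sqrt{m/2}$, so $c(u)\le d_u\sqrt{2m}$. Since $\sum_uc(u)\le6T$, the first sum is at most $6T\sqrt{2m}$. If $c\le\theta$, then $c(u)\le\theta d_u$ and the first sum is at most $2m\theta^2$. □

Let $T_i$ be the number of triangles with exactly $i$ heavy vertices. Let $T_i(u)$ and $T_i(uv)$ count those that contain a given vertex or edge. Put $T_{\rm lt}=T_0+T_1+T_2$. Summing $d_v^2/2$ over light vertices gives $T_{\rm lt}\le\theta m$. Write $a=m\hat a$, $p=m^2\hat p$ and $r=m^3\hat r$. Then
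$$E[a]=T_0+T_1,\qquad E[p]=T_2+3T_3,\qquad E[r]=T_3,$$
so $F_\theta(m)=a+p-2r$ has mean $T$.

**Lemma 4.** *If $h\le\theta^2$, then both $a$ and $F_\theta(m)$ have variance $O(\min\{\theta^3T,\theta^4m\})$.*

*Proof.* A triangle with a light vertex has $H(\Delta)\le\theta$. So $\operatorname{Var}[a]\le\theta^3T_{\rm lt}$ by Lemma 3(a), which is within the bound. We now expand $p-2r$ in $z_1,z_2,z_3$ and apply Lemma 2(b) to each order.

*First order.* For heavy $u$, the coefficient of $z_i(u)$ is $\frac13(2T_3(u)+T_2(u))$ in $p$ and $\frac13T_3(u)$ in $r$. In $p-2r$ it is therefore $\frac13T_2(u)$. Each light neighbor of $u$ lies in at most $\theta$ triangles with $u$, so $T_2(u)\le\theta d_u$. These terms contribute at most
$$3h\sum_{u\text{ heavy}}\frac{T_2(u)^2}{9d_u}\le h\theta T_2\le\theta^3T_{\rm lt}.$$

*Second order.* Let $E'$ be the set of edges with two heavy ends, and put
$$U=\sum_{e\in E'}\min\{1,t_e/\theta\}\le\min\{m,3T/\theta\}.$$
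For $uv\in E'$ and $i<j$, the coefficient of $z_i(u)z_j(v)$ is $\frac16t_{uv}-\frac13T_3(uv)$. Its absolute value is at most $t_{uv}/6$. Since $t_{uv}^2/(d_ud_v)\le\min\{1,t_{uv}/\theta\}$, these terms contribute at most $h^2U\le\theta^4U$.

*Third order.* Each ordered heavy triangle has coefficient $-1/3$. These terms contribute at most
$$\frac{2h^3}3\sum_{\text{heavy triangles }uvw}\frac1{d_ud_vd_w}\le\frac{h^3}\theta\sum_{uv\in E'}\frac{t_{uv}}{d_ud_v}\le\frac{h^3U}{\theta^2}\le\theta^4U.\qquad\square$$

*Proof of Theorem 1.* In each setting we use at most ten inequalities of Chebyshev or Markov type, each with failure probability $10^{-3}$. The implied constants do not depend on $c_0$. It suffices to show $|\widehat T-T|=O(\eta T)$ for small $\eta$, and then to choose $c_0$ small.

**Setting A.** Here $h/k=O(\eta^2)$, so $\widehat m_S=(1+O(\eta))m$. By Lemmas 1 and 3(a), $\operatorname{Var}[m\hat\rho]\le\frac32h\kappa T=O(\eta^2T^2)$. The claim follows.

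In the other two settings $h\le\theta^2$. Lemma 4 and Markov's inequality give
$$|F_\theta(m)-T|=O(\eta T),\qquad |a-E[a]|=O(\eta T),\qquad a,p,r=O(T).\tag{5}$$
We also use the identity
$$F_\theta((1+\xi)m)=F_\theta(m)+\xi(a+2p-6r)+\xi^2(p-6r)-2\xi^3r.\tag{6}$$

**Setting B.** As before, $\widehat m_S=(1+\xi)m$ with $|\xi|=O(\eta)$. Apply (5) and (6).

**Setting C.** Now $h\le\theta^2=O(\eta T/\sqrt m)$. Put
$$W=\sum_e\min\{t_e,\theta\}+3\sqrt\eta\,T.$$
Every triangle with a light vertex has an edge with $t_e\le\theta$. Hence $W\ge T_{\rm lt}+3\sqrt\eta\,T$.

Multiply the numerator of (3) by $m$ and the denominator by $m^2$. Both then have mean $W$. By Lemmas 1 and 2(a), the first has variance at most
$$hm\theta^2+9\eta h\sum_\Delta H(\Delta)=O(m\theta^4+\eta h\sqrt m\,T)=O(\eta^2T^2).$$
Apply Lemma 3(c) separately to $\min\{t,\theta\}$ and to $t$. It shows that the second has variance $O(hm\theta^2+h^2m+\eta h\sqrt m\,T)=O(\eta^2T^2)$. Since $\eta T/W\le\sqrt\eta$ is small, we obtain $\widehat m_{\theta,\sqrt\eta}=(1+\xi)m$ with
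$$|\xi|=O(\eta T/W)=O(\sqrt\eta).$$
The last two terms of (6) are therefore $O(\eta T)$.

For the linear term, write $a+2p-6r=3F_\theta(m)-2a-p$. Its mean is $T_0+T_1+2T_2\le2W$. Lemma 3(c) gives $\operatorname{Var}[p]=O(\eta T^2)$, so by (5) its deviation from the mean is $O(\sqrt\eta\,T)=O(W)$. Thus $|\xi(a+2p-6r)|=O(\eta T)$. □

## B Proof of Theorem 2

First assume that the walks start from $\pi$. Each $\hat q_j$ depends on two nonnegative unbiased estimates.

**Long rounds are accurate.** By Lemmas 1 and 3, the relative variances of $\hat\rho$, $\hat\nu$ and $\hat\omega$ are, respectively,
$$O(\min\{q_1,q_2\}/k),\qquad O(q_1^2/k^2),\qquad O(q_2/k+q_2^2/k^2).$$
Sum Chebyshev's inequality over powers of two. For a large constant $C_2$, the following then holds with probability $0.995$: for both $j$ and all rounds $k\ge C_2q_j$, the two estimates in $\hat q_j$ are within $10\%$ of their means.

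**Short rounds do not stop.** Take $C_1=1600C_2$. Let $k<C_2q_j$ and $u=C_1q_j/k>1$. The formula for $q_j$ is nonincreasing in its two arguments, and multiplying both by a factor $u'\ge1$ divides it by at most $u'$. So $k\ge C_1\hat q_j$ forces one of the two estimates to be at least $u$ times its mean. By Markov's inequality, this has probability at most $2k/(C_1q_j)$. The sum over all such $k$ and both $j$ is at most $8C_2/C_1=0.005$.

Hence, with probability $0.99$, the pilot stops with $k\le4C_1\min\{q_1,q_2\}=O(Q)$ and returns values within a factor 2 of $m$ and $T$.

**The full algorithm.** Theorem 1 applies to the fresh sample, at cost $O(Q)$. There are at most six walks, and their burn-in starts can be coupled with stationary starts except with probability $0.006$. So one run is accurate and makes $O(t_0+Q)$ calls with probability at least $0.9$. Call such a run good.

Execute $O(\log(2/\delta))$ independent runs in round-robin order. Stop when four fifths of them have finished, and return the median of their answers. By Hoeffding's inequality, with probability $1-\delta$ at least four fifths of all runs are good. In that case we stop in time, and most of the finished runs are good. Finally, interleave a breadth-first search of $G$. It yields the exact count after $|V|\le m+1$ calls. □

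## C Proof of Theorem 3

The upper bound follows from Theorem 2 and Section 3.2 with $\bar m=m$, since $Q$ increases with $m$ and decreases with $T$.

For the lower bound, put
$$b_1=\max\Big\{1,\frac{\epsilon^2T}\kappa,(\epsilon^2T)^{2/3},\frac{\epsilon T}{\sqrt m}\Big\},\qquad b_2=\max\Big\{\tau,\frac{T^2}{m^2}\Big\},$$
$$Q_1=\min\Big\{m,\frac{\tau m}{b_1}\Big\},\quad Q_2=\min\Big\{m,\frac\tau\epsilon\sqrt{\frac m{b_2}}\Big\},\quad Q_3=\min\{m,\tau\log(2+m/\tau)\}.$$
Comparison with (2) gives $\min\{m,Q\}\le Q_1+Q_2$. So it suffices to show that a correct algorithm with $q$ calls has $q=\Omega(Q_i)$ for $i=1,2,3$. Constants are chosen in this order: $c_1,c_2$ small, then $K$ large, then $K'$ large, and finally $c$ small.

### C.1 Construction

Call a graph *expanding* if every function $f$ on its vertices, with average $\bar f$, satisfies
$$\sum_v(f(v)-\bar f)^2=O\Big(\sum_{\text{edges }uv}(f(u)-f(v))^2\Big).$$
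Let $\sigma_1,\sigma_2$ be independent uniform permutations of $[n]$, and consider the 4-regular multigraph with edges $\{i,\sigma_a(i)\}$. By Friedman's theorem [15], its second adjacency eigenvalue is at most $2\sqrt3+0.01<3.5$ with probability tending to 1. Thus it is expanding with probability at least $0.99$ for large $n$.

There are also simple bipartite expanding graphs of bounded degree with $n$ vertices per side, for every $n$. For large $n$, take good permutations and join left vertex $i$ to the right vertices $i,\sigma_1(i),\sigma_2(i)$. Each edge of the multigraph becomes a path of length two, with bounded congestion, so the inequality carries over. For small $n$, take the complete bipartite graph.

**Blocks.** Given $b\ge1$, put
$$L=\lfloor\min\{b,c_1\tau\}\rfloor,\qquad w=\lceil b/L\rceil,\qquad N=\lfloor c_2m/b\rfloor.$$
Then $L\ge1$ and $b\le wL\le2b$. A *block* is a copy of a fixed bipartite graph as above with $5wL$ vertices per side. Its left vertices are indexed by $(a,g,l)\in[5]\times[w]\times[L]$, and those with first index $a$ form *door* $a$. Every door has an independent uniform *key* in $[L]$. The $w$ vertices of the door whose last index equals the key are its *ports*. To *link* two doors, we join their ports with equal $g$. No edges are added if both doors are in the same block.

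**Halls and rooms.** Take $n\le2N$ blocks called *halls*, and one further block for each hall, called its *room*. For $a=1,2$, link door $a$ of hall $i$ to door $a+2$ of hall $\sigma_a(i)$. Link door 5 of each hall to door 5 of its room. The resulting graph $G_0$ is simple and has bounded degree. It has no triangles, since the link edges form a matching between different bipartite blocks. A vertex is named by its block and its position there, and a room is named after its hall. The seed is a fixed right vertex of hall 1.

**Planting.** To *plant* an $s$-clique, add $s$ new mutually adjacent vertices and join each of them to $s$ right vertices of $G_0$. No right vertex is ever used twice. Right vertices are pairwise nonadjacent, so this creates exactly $\binom s3$ triangles. We only use $s\le\kappa$, so the load is at most $\kappa$. Define
$$\operatorname{cap}(B)=B\min\{\kappa,\sqrt B\}/400.$$

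**Lemma 5.** *If $1\le y\le\operatorname{cap}(B)$, we can plant between $y$ and $2y$ triangles using at most $B$ right vertices.*

*Proof.* Take the largest $s\le\kappa$ with $\binom s3\le y$. Then $s\ge3$ and $s\ge\min\{\kappa,y^{1/3}\}$. Plant $\lceil y/\binom s3\rceil$ cliques of size $s$. Since $\binom s3\ge s^3/27$, they use at most $54y/s\le54\max\{y/\kappa,y^{2/3}\}\le B$ right vertices. □

**Lemma 6.** *For small $c_1,c_2$ and any planting, the graph has at most $m$ edges. If the multigraph of $\sigma_1,\sigma_2$ is expanding, the graph is connected and has relaxation time at most $\tau$.*

*Proof.* There are $O(nb)$ edges, which gives the first claim. Fix a function $f$, and let $\mathcal E=\sum_{uv\in E}(f(u)-f(v))^2$. Let $f_B$ be the average of $f$ on block $B$. The blocks are expanding, so $\sum_B\sum_{v\in B}(f(v)-f_B)^2=O(\mathcal E)$.

For a link edge $uv$ between $B$ and $B'$,
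$$(f_B-f_{B'})^2\le3\big[(f_B-f(u))^2+(f(u)-f(v))^2+(f(v)-f_{B'})^2\big].$$
The link edges are disjoint, so summing gives $w\sum_{\text{links}}(f_B-f_{B'})^2=O(\mathcal E)$.

Let $\bar f$ be the average of $f_B$ over the halls. The halls form an expanding graph and each room is linked to its own hall, so $\sum_B(f_B-\bar f)^2=O(\mathcal E/w)$. Blocks have $10wL$ vertices, and therefore $\sum_{v\in G_0}(f(v)-\bar f)^2=O(L\mathcal E)$.

Vertices of $G_0$ still have bounded degree after planting. A vertex $v$ of a planted $s$-clique has $d_v<2s$, so
$$d_v(f(v)-\bar f)^2\le4\sum_u\big[(f(v)-f(u))^2+(f(u)-\bar f)^2\big],$$
where $u$ runs over its $s$ private neighbors in $G_0$. Altogether $\sum_vd_v(f(v)-\bar f)^2=O(L\mathcal E)$. By the variational formula for $\lambda_2$, the relaxation time is $O(L)=O(c_1\tau)$. □

### C.2 From Calls to Openings

A link and its two doors are *opened* by the first call to one of their ports. At that moment we reveal both doors, both keys and, if the link leads to a room, the contents of that room.

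Call two random graphs *separated* if there are numbers $T',T''$ with $(1+\epsilon)T'<(1-\epsilon)T''$ such that each of the following has probability at least $0.97$:

- the first graph lies in $\mathcal G$ and has at most $T'$ triangles;
- the second graph lies in $\mathcal G$ and has at least $T''$ triangles.

**Lemma 7.** *Let $J=\lfloor400q/L\rfloor$, and abort a correct $q$-call algorithm just before its $(J+1)$-st opening. On separated random graphs, the two laws of the resulting run have Kullback–Leibler (KL) divergence at least $1/8$.*

*Proof.* A call to a vertex of a closed door is a guess of its key. Given the run so far, that key is uniform among the values not yet guessed. While fewer than $L/2$ values are excluded, a guess succeeds with probability at most $2/L$. At most $2q/L$ doors ever have $L/2$ or more values excluded. So the expected number of openings is at most $4q/L$, and the run is aborted with probability at most $0.01$.

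Comparing the output with a threshold identifies either distribution with probability at least $2/3-0.04$. The total variation distance thus exceeds $1/4$, and Pinsker's inequality finishes the proof. □

We index the keys by block names and door numbers. Given the keys and the algorithm's coins, the next opening is determined by the outcomes of the earlier ones. We can therefore bound the divergence one opening at a time by the chain rule. We use
$$\mathrm{KL}(\mathrm{Ber}(\beta')\,\|\,\mathrm{Ber}(\beta))\le\frac{(\beta'-\beta)^2}{\beta(1-\beta)}.\tag{7}$$

### C.3 The Bound $Q_1$: How Many Rooms Contain Triangles

Take $b=Kb_1$. From $T\le\kappa m$ and $T\le m^{3/2}$ we get
$$b_1\le\max\{1,\epsilon m\},\qquad b_1\min\{\kappa,\sqrt{b_1}\}\le\max\{1,\epsilon^{3/2}T\}.\tag{8}$$
In particular, $N$ is large when $c$ is small.

Fix $N$ halls and expanding permutations. The halls have at least $c_2m/2$ right vertices, so by Lemma 5 we can plant between $T$ and $2T$ triangles on them. All of this is the same in both distributions. Fix also a planting of one room with $R\in[\operatorname{cap}(b),2\operatorname{cap}(b)]$ triangles.

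Put $\mu=\min\{N/4,T/R\}$. By (8), $\mu\ge900$ when $c$ is small. Each room receives the planting independently, with probability $\mu/N$ in the first distribution and $(\mu+30\sqrt\mu)/N$ in the second. By Chebyshev's inequality, the number of planted rooms is within $10\sqrt\mu$ of its mean with probability at least $0.98$. In that case both graphs have between $T$ and $2T+3\mu R\le5T$ triangles, and the two ranges are at least $10\sqrt\mu R$ apart.

The graphs are therefore separated if $\mu R^2>\epsilon^2T^2$. The definition of $b_1$ and the inequality $\kappa m\ge T$ give
$$TR=\Omega\big(T\min\{b\kappa,b^{3/2}\}\big)=\Omega(K\epsilon^2T^2),$$
$$NR^2=\Omega\big(m\min\{b\kappa^2,b^2\}\big)=\Omega(K\epsilon^2T^2).$$
So separation holds for large $K$.

Only openings of rooms contribute divergence, and by (7) each contributes at most $1200/N$. Lemma 7 gives $J=\Omega(N)$. Hence $q=\Omega(LN)=\Omega(\min\{m,\tau m/b\})=\Omega(Q_1)$.

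### C.4 The Bound $Q_2$: How Many Halls There Are

Put $u=\epsilon\sqrt m$ and $D=T/m\le\sqrt{b_2}$. Two cases follow from C.3.

- If $u\le K'\sqrt{b_2}$, then $b_1\le\max\{1,u^2,(u^2D)^{2/3},uD\}=O(\max\{1,u\sqrt{b_2}\})$. Hence $Q_1=\Omega(Q_2)$.
- If $T\le m$ and $\epsilon^2T<25$, then $b_1\le25$. Hence $Q_1=\Omega(m)$.

Assume that neither case holds, and take $b=Kb_2$. Then $L=\Theta(\tau)$, and $\epsilon^2N\ge1$ for large $K'$. The first graph has $N$ halls, and the second has $N'=\lceil(1+5\epsilon)N\rceil\le(1+6\epsilon)N$ halls. In both, the permutations are uniform and the halls have distinct uniformly random names from $[2N]$.

We plant only in rooms, by the same rule in both graphs.

- If $2T\ge N$, every room receives one fixed planting from Lemma 5 with $y=2T/N$. This is possible because $y\le4bD/c_2$ and $D\le\min\{c\kappa,\sqrt{b/K}\}$.
- If $2T<N$, every room independently receives one triangle with probability $2T/N$. Here $\epsilon^2T\ge25$, so the count is within a factor $1\pm\epsilon$ of its mean with probability at least $0.98$.

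The first mean lies in $[2T,4T]$, and the second is $N'/N$ times as large. For small $\epsilon$ we have $(1+\epsilon)^2<(1-\epsilon)^2(1+5\epsilon)$. By Friedman's theorem and Lemma 6, the graphs are separated.

Suppose $J\le N/10$. Opening a room contributes no divergence. Any other opening reveals a new value of some $\sigma_a$ or $\sigma_a^{-1}$. Let $s\le J$ values of this permutation be known. With $n$ halls, the answer is uniform among $n-s$ halls, of which some number $s'\le J$ have been seen before. Both $s$ and $s'$ are determined by the run so far.

A seen hall is thus returned with probability $\beta=s'/(N-s)$ in the first graph and $\beta'=s'/(N'-s)$ in the second. Given whether the hall is seen or new, its name has the same law in both. We have $\beta\le J/(0.9N)\le1/9$ and $0\le\beta-\beta'\le7\epsilon\beta$. By (7), the opening contributes $O(\epsilon^2J/N)$.

Lemma 7 now gives $\epsilon^2J^2/N=\Omega(1)$, that is, $J=\Omega(\sqrt N/\epsilon)$. The same conclusion holds if $J>N/10$, since $\epsilon^2N\ge1$. Therefore $q=\Omega(\tau\sqrt N/\epsilon)=\Omega(Q_2)$.

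### C.5 The Bound $Q_3$: Reaching the Triangles

By (8), $b_1\le m$, so $Q_1\ge\min\{m,\tau\}$. This settles the case where $m/\tau$ is below any fixed constant.

Otherwise take $b=\tau$, so that $N$ is large, and fix $N$ halls with expanding permutations. Let $j=\lfloor\log_5(N/2)\rfloor$. At least $N/2$ halls are more than $j$ links away from hall 1, and they have at least $c_2m/2$ right vertices. Plant only on these halls, using Lemma 5 with $y=T$ in the first graph and $y=5T/2$ in the second.

The graphs are separated. A run with at most $j$ openings never reaches a planted hall, so it has the same law in both. Lemma 7 forces $J>j$, and hence $q=\Omega(\tau\log N)=\Omega(Q_3)$. □
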